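# Major-Minor Mean Field Approximation of Restless Bandits: Tractable up to Horizon log\* n and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-horizon restless bandits are usually solved through a fluid relaxation, which is accurate when every budget is large. With heterogeneous arms and a mix of large and small budgets, as in multi-stage screening, the relaxation fails. To our knowledge, no approximation scheme was known in this setting even for three periods. We determine up to which horizon such a scheme exists, by adapting major-minor mean field control. Algorithmically, we give an efficient polynomial-time approximation scheme for every fixed horizon, with arbitrary arms and no violation of any budget. On inputs of size $n$ it remains polynomial up to horizon $(1-o(1))\log^* n$. Conversely, approximation within $1/2+\varepsilon$ is NP-hard at horizon $\log^* n+O(1)$. The running time is a tower of exponentials in the horizon, and the height of this tower is asymptotically optimal unless P = NP.

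## 1 Introduction

In a restless bandit (Whittle, 1988), a controller watches many independent Markov processes, called arms, and may activate a limited number of them in each period. The joint state space is exponentially large, and the long-run problem is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999). Many applications, however, have only a few periods, such as the rounds of a hiring process or the batches of an experiment. We study the complexity of near-optimal control in this regime.

**Fluid policies for restless bandits.** The standard approach imposes the budgets only in expectation and solves a linear program (LP). Policies derived from this LP are asymptotically optimal as the budgets grow with the number of arms (Hu & Frazier, 2017; Brown & Smith, 2020; Gast et al., 2024). They succeed because no single arm matters.

**Limitations of the fluid approach.** A single small budget breaks this argument. Suppose that each of $N$ arms independently becomes worth $1$ with probability $1/N$, and that one arm may then be activated. The LP value is $1$, while the optimum tends to $1-1/e$.

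If all budgets are constant, one can instead enumerate the joint actions and apply sparse sampling (Kearns et al., 2002). A process that screens thousands of candidates, interviews dozens and hires one fits neither method. Its early periods have exponentially many actions, and its late periods depend on individuals. Approximation schemes are known for two-period special cases, in which one probes a set of random variables and keeps the best (Chen et al., 2016; Segev & Singla, 2021; Liu, 2026). This leaves the following question.

> *Do restless bandits with arbitrary arms and budgets admit an approximation scheme for each fixed horizon? If so, how long can the horizon be?*

**Table 1.** Near-optimal policies in polynomial time. *General arms*: heterogeneous arms with arbitrary dynamics.

| Ref. | *general arms* | *over two periods* | *small budgets* | *large budgets* |
|---|---|---|---|---|
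| Brown & Smith (2020), additive error | ✓ | ✓ | ✗ | ✓ |
| Kearns et al. (2002), additive error | ✓ | ✓ | ✓ | ✗ |
| Segev & Singla (2021); Liu (2026) | ✗ | ✗ | ✓ | ✓ |
| this work | ✓ | ✓ | ✓ | ✓ |

Our starting point is the major-minor mean field control of Cui et al. (2024). They track a few major agents exactly and many minor agents through their distribution, and apply dynamic programming to this pair. A central decision fixes the major actions and a desired aggregate behavior, which the minor agents realize by independent sampling.

In their model the split is given in advance and the minor agents are identical. Here all arms may differ, and chance and earlier decisions determine which arms become major. We therefore construct the split and a common state space anew in every period, working backwards in time.

**Contribution.** We answer both parts of the question. (i) We show that value functions of restless bandits have major-minor summaries whose size is independent of the number of arms and states (Theorem 1). (ii) We derive a $(1-\varepsilon)$-approximation in time $f(H,\varepsilon)\,n^{O(1)}$ for horizon $H$ (Theorem 2). (iii) We prove a matching lower bound on the horizon, using one major arm that a mean field of minor arms must track (Theorem 3). Related work and all proofs are in the appendices.

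## 2 Major-Minor Restless Bandits

In this section we replace the budgets by penalties and then compress the value functions of the penalized system.

*Notation: We write $\|\cdot\|$ for the $\ell_1$ norm and $\wedge$ for the coordinatewise minimum. Let $\exp^{(0)}(x)=x$, $\exp^{(h+1)}(x)=2^{\exp^{(h)}(x)}$ and $\operatorname{tow}(h)=\exp^{(h)}(1)$. Then $\log^* n$ is the least $h$ with $\operatorname{tow}(h)\ge n$.*

### 2.1 Finite-Arm System

Each arm $i\in[N]$ has a finite state space, an initial state $x^i_1$, and a finite action set containing the *passive* action $0$. The usual restless bandit has two actions per arm. In period $t\in[H]$ the controller sees all states and chooses $u_t=(u^i_t)_i$. Arm $i$ earns $r^i_t(x^i_t,u^i_t)\ge0$ and moves, independently of the other arms, to $x^i_{t+1}\sim p^i_t(\cdot\mid x^i_t,u^i_t)$.

Let $|u|$ be the number of arms with $u^i\neq0$. A policy, possibly randomized and history-dependent, is *feasible* if $|u_t|\le B_t$ always holds. We may assume that the integer budgets satisfy $B_t\geq1$, since in a period with budget zero we can make all actions behave passively.

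Let $J(\pi)$ be the expected total reward and OPT its maximum over feasible policies. All data are explicit rationals of total length $n$. Policies may sample from explicit rational distributions.

**Remark 1.** The model includes Bayesian experiments in $H$ batches of prescribed sizes, with posteriors as states and at most one sample per arm and batch. It also includes multi-stage screening, in which a candidate who is not advanced is lost.

### 2.2 Penalized System

For charges $\lambda\in\mathbb R_+^H$, define single-arm values by $v^i_{H+1}[\lambda]=0$ and

$$v^i_t[\lambda](x)=\max_u\Big\{r^i_t(x,u)-\lambda_t\mathbf 1_{u\ne0}+\sum_{x'}p^i_t(x'\mid x,u)\,v^i_{t+1}[\lambda](x')\Big\}\ \ge0. \tag{1}$$

The fluid LP maximizes the total reward of independent single-arm policies subject to $\mathbb E|u_t|\le B_t$. By LP duality (see Adelman & Mersereau, 2008; Brown & Smith, 2020), its value is

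$$\Lambda=\min_{\lambda\ge0}\Big\{\sum_t\lambda_tB_t+\sum_iv^i_1[\lambda](x^i_1)\Big\}, \tag{2}$$

and a minimizer can be computed in polynomial time.

**Lemma 1.** $\Lambda/(4H)\le\mathrm{OPT}\le\Lambda$.

The case $\Lambda=0$ is trivial, so we rescale the rewards to have $\Lambda=1$. Let $1/\varepsilon\ge2$ be an integer and put

$$\eta=\frac{\varepsilon}{4H},\qquad P=\eta^{-2},\qquad B_*=\Big(\frac{HP}{\varepsilon\eta}\Big)^2,$$

$$(\kappa_t,b_t)=\begin{cases}(P,\ B_t)&\text{if }B_t\le B_*,\\ \big(P/(\varepsilon B_t),\ (1-\varepsilon)B_t\big)&\text{otherwise.}\end{cases}$$

The *penalized system* has no constraints and charges $\mathrm{pen}_t=\kappa_t(|u_t|-b_t)^+$ in period $t$. Its objective is $J^{\rm pen}(\pi)=J(\pi)-\mathbb E\sum_t\mathrm{pen}_t$. Exceeding a true budget costs at least $P$.

**Proposition 1.** (a) Some policy has $J^{\rm pen}\ge(1-\varepsilon)\mathrm{OPT}-\eta$.

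(b) Any policy $\pi$ with $J^{\rm pen}(\pi)\ge-1$ can be converted, with polynomial overhead, into a feasible policy $\pi'$ with $J(\pi')\ge J^{\rm pen}(\pi)-3\eta$.

Rewards may still be huge in rare states. We remove them by subtracting a separable term. Define the *regret*

$$g^i_t(x,u)=v^i_t[\kappa](x)-r^i_t(x,u)+\kappa_t\mathbf 1_{u\ne0}-\sum_{x'}p^i_t(x'\mid x,u)\,v^i_{t+1}[\kappa](x')\ \ge0.$$

Every state has a *default* action with zero regret. With $D_t=\kappa_tb_t$, we have $\mathrm{pen}_t=\kappa_t|u_t|-(\kappa_t|u_t|\wedge D_t)$. Telescoping gives

$$J^{\rm pen}(\pi)=\sum_iv^i_1[\kappa](x^i_1)+\mathbb E\sum_t\bar r_t(x_t,u_t),\qquad \bar r_t(x,u)=(\kappa_t|u|\wedge D_t)-\sum_ig^i_t(x^i,u^i). \tag{3}$$

Let $W_t$ be the optimal value function for the rewards $\bar r$. Its values lie in $[0,R_t]$, where $R_t=\sum_{s\ge t}D_s$. Both $R_t$ and $\kappa_t$ are at most the integer $R=HPB_*$. It remains to approximate $W_t$ additively.

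### 2.3 Mean Field Summaries

We give the arms a common state space by assigning them random labels.

**Definition 1.** A *summary of size $K$* for period $t$ consists of a distribution $\ell^i(\cdot\mid x)$ on $[K]$ for each arm $i$ and state $x$, and a coordinatewise nondecreasing table $F\colon\{0,\dots,K\}^K\to[0,R_t]$. It represents the function

$$\widehat W_t(x)=\mathbb E\,F(C\wedge K),$$

where the arms draw independent labels from $\ell^i(\cdot\mid x^i)$ and $C_k$ counts the arms with label $k$.

Fix a summary $(\ell,F)$ of size $K$ for period $t+1$, and let $d=K+2$. The effect of an action in period $t$ is the vector

$$z^i(x,u)=\Big(g^i_t(x,u),\ \kappa_t\mathbf 1_{u\neq0},\ \Big(\sum_{x'}p^i_t(x'\mid x,u)\,\ell^i(k\mid x')\Big)_{k\in[K]}\Big)\in\mathbb R_+^d.$$

We index its coordinates by $g,\kappa,1,\dots,K$ and call the last $K$ of them label coordinates.

Let $\mathbf a=(a^i)_i$ be a finite list in $\mathbb R^d_+$ with $\sum_{k\in[K]}a^i_k\le1$ for each $i$, and let $y\in\mathbb R^d_+$. The *major-minor value* of the individuals $\mathbf a$ together with the mean field $y$ is

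$$\Psi(\mathbf a,y)=-\Big(y_g+\sum_ia^i_g\Big)+\Big(\Big(y_\kappa+\sum_ia^i_\kappa\Big)\wedge D_t\Big)+\mathbb E\,F\big((C+\Pi)\wedge K\big).$$

Here individual $i$ emits label $k$ with probability $a^i_k$, and no label with the remaining probability. The vector $C$ counts the emitted labels, $\Pi_k$ is Poisson with mean $y_k$, and all draws are independent. Since the arms move independently,

$$\widehat Q_t(x,u):=\bar r_t(x,u)+\mathbb E\big[\widehat W_{t+1}(x_{t+1})\mid x,u\big]=\Psi\big((z^i(x^i,u^i))_i,\,0\big).$$

**Lemma 2.** (i) $|\Psi(\mathbf a,y)-\Psi(\tilde{\mathbf a},\tilde y)|\le R\big(\sum_i\|a^i-\tilde a^i\|+\|y-\tilde y\|\big)$.

(ii) For a concatenated list $(\mathbf a,\mathbf b)$, we have $|\Psi((\mathbf a,\mathbf b),0)-\Psi(\mathbf a,\sum_ib^i)|\le R\sum_i\|b^i\|^2$.

(iii) Setting a coordinate other than $g$ to zero in some $a^i$ does not increase $\Psi$.

### 2.4 Dynamic Programming

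We now build a summary for period $t$. An *option* of arm $i$ in state $x$ is obtained from some $z^i(x,u)$ with $g^i_t(x,u)\le R$ by setting any subset of the coordinates other than $g$ to zero. To *play* an option is to play an action $u$ from which it arises. The default action makes the zero vector an option.

For an integer $1/\rho\ge2$, set

$$L=3R+5K^2/\rho,\qquad M=L/\rho,\qquad \Theta=\{-1,-1+\tfrac1M,\dots,1\}^d,\qquad T=M|\Theta|,$$

$$\gamma=\frac{\rho^3}{2LT},\qquad \delta_j=\frac{\gamma}{T}M^{-j}\quad(0\le j\le M),\qquad \beta=\frac{\delta_M}{d}.$$

*Rounding* means rounding every coordinate down to a multiple of $\beta$.

**Labels.** The new label of arm $i$ in state $x$ has two parts, one for each role the arm may take.

- The *major tag* $\sigma$ is the set of rounded vectors $z^i(x,u)$ over the actions with $g^i_t(x,u)\le R$. It determines the set $A(\sigma)$ of rounded options.
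- The *minor tag* is random. For $0\le j<M$, let $A^i_j(x)$ be the set of options of norm less than $\delta_{j+1}$. For $\theta\in\Theta$, let
$$h^i_{j\theta}(x)=\max_{a\in A^i_j(x)}\langle\theta,a\rangle\in[0,\delta_0].$$
The minor tag is $(j,\theta)$ with probability $h^i_{j\theta}(x)/\gamma$, and is blank otherwise. These probabilities sum to at most $T\delta_0/\gamma=1$.

In a joint state $x$, the sum $h_{j\theta}=\sum_ih^i_{j\theta}(x^i)$ is the support function of the set of mean fields that the small options can produce. Let $N_{j\theta}$ count the arms with minor tag $(j,\theta)$. A draw of labels is *accurate* if

$$\big|(\gamma N_{j\theta}\wedge L)-(h_{j\theta}\wedge L)\big|\le\rho\qquad\text{for all }j,\theta. \tag{4}$$

Let $K'$ be the least integer that bounds the number of possible labels, the number of grid points in $[0,L]^d$, and $L/\delta_M$.

**Plans.** A *plan* consists of

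- a scale $j\in\{0,\dots,M-1\}$,
- a list of at most $L/\delta_j$ pairs $(\sigma_l,\bar a^l)$ with $\bar a^l\in A(\sigma_l)$, and
- a mean field $y\in\beta\mathbb Z_+^d$ with $\|y\|\le L$.

Its *score* is a fixed rational number in $[\Psi(\bar{\mathbf a},y)-\rho,\ \Psi(\bar{\mathbf a},y)]$.

Given a vector $c$ of label counts truncated at $K'$, let $c_\sigma$ and $c_{j\theta}$ be the sums of its entries with the indicated tag. A plan is *admissible* for $c$ if it uses each $\sigma$ at most $c_\sigma$ times and

$$\langle\theta,y\rangle\le(\gamma c_{j\theta}\wedge L)+2\rho\qquad\text{for all }\theta\in\Theta. \tag{5}$$

Let $F'(c)$ be the maximum of zero and all admissible scores. This table is nondecreasing and takes values in $[0,R_t]$. It therefore defines a summary $\widehat W_t$ of size $K'$.

**Theorem 1.** For every joint state $x$:

(a) $\widehat W_t(x)\ge\max_u\widehat Q_t(x,u)-7R\rho$.

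(b) Steps 4–8 of Algorithm 1 draw a joint action $u$ with $\mathbb E\,\widehat Q_t(x,u)\ge\widehat W_t(x)-9R\rho$.

Moreover, $K'\le\exp^{(1)}((KR/\rho)^{O(1)})$ for arms with two actions, and $K'\le\exp^{(2)}((KR/\rho)^{O(1)})$ in general.

## 3 Major-Minor Approximation Scheme

Iterating the construction gives a hierarchical policy. A plan is chosen centrally, a bounded number of arms receive individual instructions, and all other arms sample their actions independently.

**Algorithm 1**

1. Solve the fluid LP, rescale the rewards and compute the regrets. Set $\rho=\eta/(9HR)$.
2. Starting from $\widehat W_{H+1}=0$, of size $1$, build summaries for $t=H,\dots,1$.
3. For $t=1,\dots,H$, observe the joint state $x$ and perform steps 4–9.
4. Draw labels and form their truncated counts $c$.
5. If the draw is inaccurate or $F'(c)=0$, choose the default actions and go to step 9.
6. Take an admissible plan of maximal score. Assign its pairs $(\sigma_l,\bar a^l)$ to distinct arms with major tag $\sigma_l$. Each such *major arm* plays an option that rounds to $\bar a^l$.
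7. By linear programming, find distributions $\nu^i$ on $A^i_j(x^i)$, for all $i\in[N]$, that minimize $\|\sum_i\mathbb E_{b\sim\nu^i}[b]-y\|$.
8. Every other arm independently plays an option $b^i\sim\nu^i$.
9. Execute the joint action if it respects $B_t$. Otherwise switch permanently to the fallback policy of Appendix C.

**Theorem 2.** For every $\varepsilon\in(0,1)$, a deterministic algorithm computes a number $\widehat V$ and a feasible randomized policy $\pi$ with

$$(1-\varepsilon)\mathrm{OPT}\le\widehat V\le J(\pi)\le \mathrm{OPT}.$$

For arms with two actions, the preprocessing and each decision of $\pi$ take time

$$\exp^{(H+1)}\big((2H/\varepsilon)^{O(1)}\big)\cdot n^{O(1)}.$$

For arbitrary action sets, the same holds with $2H+1$ in place of $H+1$. The implied constants are absolute.

**Corollary 1.** For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that two-action restless bandits with $H\le\log^*n-\log^*\log^*n-c_\varepsilon$ can be approximated within $1-\varepsilon$ in polynomial time.

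## 4 Hardness beyond Horizon log\* n

The tower arises because a label in one period describes distributions over the labels of the next. This growth cannot be avoided.

**Theorem 3.** For every $\varepsilon\in(0,1/2]$ there is a constant $c$ such that approximating OPT within $1/2+\varepsilon$ is NP-hard for two-action restless bandits with nonincreasing budgets and $H\le\log^*n+c$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time randomized policy achieves this ratio.

**Corollary 2.** With $\varepsilon$ and $c$ as in Theorem 3, no algorithm approximates OPT within $1/2+\varepsilon$ in time $\operatorname{tow}((H-c-1)^+)\cdot n^{O(1)}$, unless P = NP.

### 4.1 Source Problem

A *label cover* instance is a bipartite graph $(\mathcal L,\mathcal R,E)$ with a map $\phi_e\colon\{0,1\}^k\to\{0,1\}^k$ on each edge. An assignment $\alpha$ of words to vertices satisfies $e=(a,b)$ if $\phi_e(\alpha(a))=\alpha(b)$. Let val be the largest satisfiable fraction of edges.

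We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; Feige, 1998). *For every $\delta>0$ there are constants $k,\Delta_L,\Delta_R$ such that distinguishing $\mathrm{val}=1$ from $\mathrm{val}\le\delta$ is NP-hard on graphs with all left degrees $\Delta_L$ and all right degrees $\Delta_R$.* To obtain the alphabet $\{0,1\}^k$, duplicate left letters and add unused right letters.

### 4.2 Construction

Arms interact only by competing for budget, so they cannot compare long names directly. We shorten the names logarithmically in each period, while approximately preserving the fraction of the budget that can be filled with minor arms agreeing with the major arm.

**Names.** Take $\delta=\varepsilon/4$. Let $w_1\ge\max(16,8/\varepsilon)$ be a power of two, and put $w_{j+1}=2^{w_j/2}$ and $q_j=w_j^2$. Let $n_0=2^k|\mathcal R|$. We may assume $n_0>q_1^2$. Let $h\geq1$ be least with $q_{h+1}^2\ge n_0$. The sets of names are

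$$V_h=\mathcal R\times\{0,1\}^k,\qquad V_j=\mathbb F_{q_{j+1}}^2\quad(0\le j<h).$$

For $1\le j\le h$, assign to the names in $V_j$ distinct polynomials over $\mathbb F_{q_j}$ of degree less than $w_j$. There are enough, since $q_j^{w_j}\ge4^{w_j}=q_{j+1}^2$. Let $S(v)\subseteq V_{j-1}$ be the graph of the polynomial of $v$. Then

$$|S(v)|=q_j,\qquad |S(v)\cap S(v')|<w_j\quad\text{for distinct }v,v'\in V_j. \tag{6}$$

**Arms.** Let $m=m_0\ge(12/\varepsilon)^2$ be a constant divisible by $\Delta_R$, and put $m_j=q_jm_{j-1}$. There is one major arm, and there are $m_h\Delta_L/\Delta_R$ minor arms for each $a\in\mathcal L$. The periods form five phases. Any state or reward not mentioned is unchanged or zero, respectively.

1. *Assignment* ($k$ periods, budget $N$). Each minor arm records its $k$ actions as a word $\alpha$.
2. *Query* ($k+1$ periods, budget $N$). In the first period, regardless of the actions, each minor arm of $a$ draws a uniform edge $e=(a,b')$ and takes the name $(b',\phi_e(\alpha))$, while the major arm draws a uniform $b\in\mathcal R$. The major arm then records its next $k$ actions as a word $\omega$ and takes the name $(b,\omega)$.
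3. *Descent* (one period for each $j=h,\dots,1$, budget $m_j$). An active minor arm named $v$ takes a uniform name in $S(v)$. A passive minor arm dies and never earns anything. The major arm changes its name by the same random rule under either action.
4. *Selection* (one period, budget $m$). An active minor arm named $v\in V_0$ receives a *slot* $(v,s)$, with $s$ uniform in $[m^2]$. A passive minor arm dies.
5. *Payment* (one period for each slot in $V_0\times[m^2]$, then one more, all with budget $1$). A minor arm earns $1$ if it is active in its slot. In the last period, the major arm named $v$ earns $m$ if it was active in every slot $(v',s)$ with $v'\ne v$.

Appendix G shows that OPT is close to $2m$ when $\mathrm{val}=1$, and at most $(1+\varepsilon)m$ when $\mathrm{val}\le\delta$.

## 5 Conclusion and Discussion

Tracking a few arms individually and the rest as a mean field gives an approximation scheme for restless bandits with arbitrary arms and budgets. For two actions, and assuming P ≠ NP, the largest horizon that permits such a scheme is $(1+o(1))\log^*n$. The result classifies complexity, and its constants are far too large for practical use.

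Several questions remain. The lower bound uses budgets that vary over time, so the threshold for a single fixed budget may be higher. For arbitrary action sets, our bounds on the threshold differ by a factor of two. Finally, just beyond the threshold, the best achievable ratio lies between $1/(4H)$ and $1/2$.

## Appendix A. Related Work

Asymptotic optimality under average reward goes back to Weber & Weiss (1990); see Hong et al. (2026) for recent rates. These results take budgets proportional to the number of arms. Constant-factor approximations are known for structured restless arms (Guha et al., 2010) and for arms that rest when passive (Ma, 2018).

Separating large from small components is an established device in approximation schemes. It is used for stochastic knapsack (Bhalgat et al., 2011; De, 2018), laminar selection (Anari et al., 2018) and anonymous games (Daskalakis & Papadimitriou, 2015). The closest technique is that of Li & Yuan (2013), who enumerate heavy items and apply the Poisson approximation of Le Cam (1960) to light ones. Lemma 2(ii) is an instance of this argument. Fu et al. (2018) treat adaptive problems with a bounded shared state and single-use items.

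In these problems an item does not keep an evolving state of its own that can be acted on again. The additional step here is to show that the *maximum* over all joint actions again has a bounded summary, so that the approximation can be iterated.

Repeatedly shortening names for $\log^*n$ rounds appears in distributed coloring (Linial, 1992) and interactive authentication (Gemmell & Naor, 1993). Frick & Grohe (2004) use nested encodings to prove non-elementary parameter dependence in model checking. Our reduction implements such a shortening with arms that can only be kept or dropped.

## Appendix B. Proof of Lemma 1

The state-action marginals of a feasible policy are feasible for the LP, so $\mathrm{OPT}\le\Lambda$.

Conversely, select each arm independently with probability $1/(2H)$. Selected arms follow their LP policies independently, and the others stay passive. If a budget is about to be exceeded, make all arms passive from then on.

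Consider the run without this interruption. Condition on arm $i$ being selected and on its whole trajectory. An excess in period $t$ requires at least $B_t\ge1$ other active arms, and their expected number is at most $B_t/(2H)$. By Markov's inequality and a union bound, no excess occurs with conditional probability at least $1/2$. Rewards are nonnegative, so each arm earns in expectation at least a fraction $1/(4H)$ of its LP reward. ∎

## Appendix C. Proof of Proposition 1

**(a)** Mark each arm independently with probability $1-\varepsilon$. Run an optimal feasible policy on the marked arms and on simulated copies of the unmarked arms, leaving the real unmarked arms passive. The law of this virtual run does not depend on the marks. The expected real reward is therefore at least $(1-\varepsilon)\mathrm{OPT}$.

No penalty arises when $B_t\le B_*$. In the other periods, given the virtual run, the number of real activations is binomial with mean at most $b_t$ and variance at most $B_t$. Hence

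$$\mathbb E\,\mathrm{pen}_t\le\kappa_t\sqrt{B_t}\le P/(\varepsilon\sqrt{B_*})=\eta/H.$$

**(b)** Let $\lambda$ attain (2) and write $v=v[\lambda]$. Since $\Lambda=1$, we have $\lambda_t\le1/B_t\le\kappa_t/2$. Thus $\lambda_t|u_t|\le\lambda_tB_t+\mathrm{pen}_t/2$. Let $\mathbb E_t$ denote expectation given the history up to and including $u_t$. By (1), every policy satisfies

$$\mathbb E_t\sum_{s\ge t}\Big(\sum_ir^i_s-\mathrm{pen}_s\Big)\le\sum_iv^i_t(x^i_t)+\sum_{s\ge t}\lambda_sB_s-\frac12\,\mathbb E_t\sum_{s\ge t}\mathrm{pen}_s. \tag{7}$$

Let $\tau$ be the first period in which $\pi$ exceeds the true budget, with $\tau=H+1$ if there is none. At $t=1$, inequality (7) gives $-1\le1-\frac P2\Pr(\tau\le H)$. Hence $\Pr(\tau\le H)\le4\eta^2$.

The policy $\pi'$ follows $\pi$ before $\tau$. At $\tau$ it switches to the *fallback*: choose $i^*$ maximizing $v^i_\tau(x^i_\tau)$, control this arm by maximizing actions in (1), and leave all other arms passive. The fallback is feasible and earns at least $v^{i^*}_\tau(x^{i^*}_\tau)$ in expectation. With $Z=\sum_{i\ne i^*}v^i_\tau(x^i_\tau)$, inequality (7) at time $\tau$ yields

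$$J^{\rm pen}(\pi)-J(\pi')\le\mathbb E\big[\mathbf 1_{\tau\le H}(1+Z)\big]. \tag{8}$$

We bound the second moment of $Z$. Put

$$\xi^i_t=v^i_{t\wedge\tau}(x^i_{t\wedge\tau}),\qquad S_t=\sum_i\xi^i_t,\qquad Y_t=\sum_{i\ne i'}\xi^i_t\xi^{i'}_t,$$

where the last sum is over ordered pairs. On $\{t<\tau\}$, the variables $\xi^i_{t+1}$ are conditionally independent and satisfy $\mathbb E_t\xi^i_{t+1}\le\xi^i_t+\lambda_t\mathbf 1_{u^i_t\ne0}$. The added terms sum to at most $\lambda_tB_t$. On $\{t\ge\tau\}$ the variables do not change. Therefore

$$\mathbb ES_{t+1}\le\mathbb ES_t+\lambda_tB_t,\qquad \mathbb EY_{t+1}\le\mathbb EY_t+2\lambda_tB_t\,\mathbb ES_t+(\lambda_tB_t)^2.$$

Since $Y_1\le S_1^2$, induction gives $\mathbb EY_{H+1}\le(S_1+\sum_t\lambda_tB_t)^2=1$.

By the choice of $i^*$, we have $Z\le S_{H+1}-\xi^i_{H+1}$ for every $i$. Multiplying by $\xi^i_{H+1}$ and summing over $i\neq i^*$ gives $Z^2\le Y_{H+1}$. By Cauchy–Schwarz, the right side of (8) is at most $4\eta^2+2\eta\le3\eta$. ∎

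## Appendix D. Proof of Lemma 2

**(i)** The first two terms of $\Psi$ are $1$-Lipschitz in the coordinates $g$ and $\kappa$. The emissions of $a^i$ and $\tilde a^i$ can be coupled to differ with probability at most $\sum_k|a^i_k-\tilde a^i_k|$. Poisson variables can be coupled to differ with probability at most the difference of their means. The claim follows because $0\le F\le R$ and $R\ge1$.

**(ii)** The first two terms agree on both sides. Let $p=\sum_{k\in[K]}b^i_k$. Individual $i$ emits a Bernoulli($p$) number of labels with law $(b^i_k/p)_k$. Replacing this number by a Poisson($p$) variable costs at most $p^2\le\|b^i\|^2$ in total variation. After all these replacements, the label counts from $\mathbf b$ are independent Poisson variables with means $\sum_ib^i_k$.

**(iii)** The second term is nondecreasing in coordinate $\kappa$. Setting a label coordinate to zero erases that label whenever the individual emits it, and $F$ is nondecreasing. ∎

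## Appendix E. Proof of Theorem 1

Fix the joint state $x$.

**Accuracy.** The variable $\gamma N_{j\theta}$ has mean $h_{j\theta}$ and variance at most $\gamma h_{j\theta}$. We apply Chebyshev's inequality in two cases.

- If $h_{j\theta}\le2L$, then (4) fails for $(j,\theta)$ with probability at most $2\gamma L/\rho^2=\rho/T$.
- If $h_{j\theta}>2L$, failure requires $\gamma N_{j\theta}<h_{j\theta}/2$. This has probability at most $4\gamma/h_{j\theta}\le\rho/T$.

There are $T$ pairs $(j,\theta)$, so the draw is accurate with probability at least $1-\rho$.

Truncation is harmless. If $N'$ arms carry a given tag, then the corresponding sum $c_\sigma$ or $c_{j\theta}$ lies between $N'\wedge K'$ and $N'$. Since $\gamma K'\ge L$, it follows that $\gamma c_{j\theta}\wedge L=\gamma N_{j\theta}\wedge L$.

**Part (a).** Let $u$ maximize $\widehat Q_t(x,\cdot)$, with value $Q^*$. The default actions show that $Q^*\ge0$. Also $Q^*\le R$, and the total regret of $u$ is at most $R$. So all the vectors $z^i(x^i,u^i)$ are options. We turn this list into a plan in three steps.

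*Step 1: bound the total norm.* If the coordinates $\kappa$ sum to more than $D_t$, keep them on a minimal set of arms with sum at least $D_t$, and set them to zero elsewhere. This leaves $\Psi$ unchanged, and the remaining sum is at most $2R$.

Treat each label coordinate in the same way, with threshold $4K/\rho$. Its remaining sum is at most $4K/\rho+1$. The count of a trimmed label has some mean $\mu\ge4K/\rho\ge2K$ and variance at most $\mu$. It is therefore below $K$ with probability at most $4/\mu\le\rho/K$.

Couple the two lists by erasing labels. Their truncated count vectors then agree with probability at least $1-\rho$. We obtain options $a^i$ with $\sum_i\|a^i\|\le L$, at a loss of at most $R\rho$.

*Step 2: separate major from minor arms.* The $M$ intervals $[\delta_{j+1},\delta_j)$ are disjoint. For some $j$, the options with norm in this interval therefore have total norm at most $L/M=\rho$. Replace them by zero, losing at most $R\rho$ by Lemma 2(i).

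Call an arm major if $\|a^i\|\ge\delta_j$. There are at most $L/\delta_j\le K'$ major arms. Every other option lies in $A^i_j(x^i)$.

*Step 3: aggregate and round.* Replace the minor options by their sum $y^0$. By Lemma 2(ii), this loses at most $RL\delta_1\le R\rho$. Rounding the major options changes them by a total norm of at most

$$(L/\delta_j)\,d\beta=L\delta_M/\delta_j\le\rho. \tag{9}$$

Rounding $y^0$ to $y$ changes it by at most $d\beta\le\rho$. The two roundings together lose at most $2R\rho$.

The resulting plan has score at least $Q^*-6R\rho$. It uses each major tag $\sigma$ at most $c_\sigma$ times. On an accurate draw,

$$\langle\theta,y\rangle\le\langle\theta,y^0\rangle+\rho\le(h_{j\theta}\wedge L)+\rho\le(\gamma c_{j\theta}\wedge L)+2\rho,$$

so the plan is admissible. On other draws $F'\ge0$. Taking expectations proves (a).

**Part (b).** The default actions give $\widehat Q_t\ge0$, and inaccurate draws contribute at most $R\rho$ to $\widehat W_t(x)$. It therefore suffices to fix an accurate draw with $F'(c)>0$ and show that $\mathbb E\,\widehat Q_t(x,u)\ge F'(c)-8R\rho$.

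Let the chosen plan have scale $j$, list $\bar{\mathbf a}$ and mean field $y$. Step 6 of the algorithm is possible because $c_\sigma$ never exceeds the number of arms with tag $\sigma$.

The Minkowski sum $\mathcal C=\sum_i\operatorname{conv}A^i_j(x^i)$ has a support function $h_{\mathcal C}$ with $h_{\mathcal C}(\theta)=h_{j\theta}$ on $\Theta$. By duality,

$$\min_{y'\in\mathcal C}\|y-y'\|=\max_{\theta^*\in[-1,1]^d}\big\{\langle\theta^*,y\rangle-h_{\mathcal C}(\theta^*)\big\}.$$

Round a maximizer $\theta^*$ coordinatewise *down* to a point $\theta\in\Theta$. The set $\mathcal C$ may be very large, but it lies in $\mathbb R^d_+$, so $h_{\mathcal C}(\theta)\le h_{\mathcal C}(\theta^*)$. Moreover $\langle\theta^*-\theta,y\rangle\le L/M=\rho$. By (4) and (5), $\langle\theta,y\rangle\le h_{j\theta}+3\rho$. The LP in step 7 thus has value at most $4\rho$.

Removing the major arms from its solution changes the sum by at most $(L/\delta_j)\delta_{j+1}=\rho$. So the sum $\bar y=\sum_{i\text{ minor}}\mathbb Eb^i$ satisfies $\|\bar y-y\|\le5\rho$, and hence $\|\bar y\|\le2L$.

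The minor options $b^i$ are independent, nonnegative and of norm at most $\delta_0$. Using $2dL\delta_0=d\rho^3/T^2\le\rho^2$, we get

$$\mathbb E\sum_i\|b^i\|^2\le2L\delta_0\le\rho,\qquad \mathbb E\Big\|\sum_ib^i-\bar y\Big\|\le\sqrt{2dL\delta_0}\le\rho.$$

Let $\mathbf a$ be the options played by the major arms. Apply parts (iii), (ii) and (i) of Lemma 2 in this order, and use (9). This gives

$$\mathbb E\,\widehat Q_t(x,u)\ge\mathbb E\,\Psi((\mathbf a,\mathbf b),0)\ge\mathbb E\,\Psi\Big(\mathbf a,\sum_ib^i\Big)-R\rho\ge\Psi(\bar{\mathbf a},y)-8R\rho\ge F'(c)-8R\rho.$$

**Size.** The numbers $d,L,M$ are polynomial in $KR/\rho$. Hence $T$, $1/\delta_M$ and the number $G=(L/\beta+1)^d$ of grid points are at most $2^{(KR/\rho)^{O(1)}}$. There are $T+1$ minor tags, including the blank. There are at most $G^2$ major tags for two actions, and at most $2^G$ in general. ∎

## Appendix F. Proof of Theorem 2 and Corollary 1

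**Guarantee.** With $\rho=\eta/(9HR)$, both errors in Theorem 1 are at most $\eta/H$. Backward induction with part (a) gives $\widehat W_1\ge W_1-\eta$.

Let $\pi^0$ be Algorithm 1 without the fallback. Backward induction with part (b) shows that its value for the rewards $\bar r$ is at least $\widehat W_1(x_1)-\eta$. Define

$$\widehat V=\sum_iv^i_1[\kappa](x^i_1)+\widehat W_1(x_1)-4\eta.$$

By (3) and Proposition 1(a),

$$J^{\rm pen}(\pi^0)\ge\widehat V+3\eta\ge(1-\varepsilon)\mathrm{OPT}-3\eta\ge-1.$$

Proposition 1(b) shows that Algorithm 1 is feasible and earns at least $\widehat V$. Lemma 1 gives $\eta\le\varepsilon\,\mathrm{OPT}$, so $\widehat V\ge(1-7\varepsilon)\mathrm{OPT}$. Running the algorithm with $1/\lceil7/\varepsilon\rceil$ in place of $\varepsilon$ proves the guarantee.

**Running time.** Let $K_t$ be the size of the summary for period $t$. There are $2^{K_t^{O(1)}}$ table entries and plans. A score is computed by convolving the emissions on the finite set of truncated count vectors, with the Poisson probabilities evaluated to sufficient precision. The same convolution evaluates $\widehat W_1(x_1)$ exactly, one arm at a time.

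Each action yields at most $2^d$ options, which bounds the cost of the labels and of the LP in step 7. The label probabilities are rational. In each period, the length of their common denominator grows by at most a polynomial in $n$ and $K_t$.

Thus, for two actions, there is an absolute constant $c\geq1$ such that period $t$ takes time $2^{K_t^c}n^c$ and

$$K_t\le2^{\max(K_{t+1},\,R/\rho)^c}.$$

Let $Z_{H+1}=(cR/\rho)^{2c}=(2H/\varepsilon)^{O(1)}$ and $Z_t=2^{Z_{t+1}}$. Induction gives $\max(K_t,R/\rho)^{2c}\le Z_t$, because $2c\sqrt{Z_{t+1}}\le Z_{t+1}$. The total time is therefore at most

$$2^{Z_1}n^{O(1)}=\exp^{(H+1)}(Z_{H+1})\,n^{O(1)}.$$

For arbitrary action sets, take $Z_t=\exp^{(2)}(Z_{t+1})$ instead.

For Corollary 1, fix $\varepsilon$. Then $Z_{H+1}\le\operatorname{tow}(\log^*H+O_\varepsilon(1))$. Under the stated bound on $H$, the factor $\exp^{(H+1)}(Z_{H+1})$ is at most $\operatorname{tow}(\log^*n-1)<n$. ∎

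## Appendix G. Proof of Theorem 3 and Corollary 2

**Size.** Since $w_1\ge16$, we have $w_{j+1}\ge w_j^2$ and $w_{j+1}/4\ge2^{w_j/4}$. The second inequality gives $w_j\ge\operatorname{tow}(j)$, so $h\le\log^*n_0$. The first gives $m_h\le mq_h^2<mn_0$.

Every $V_j$ has at most $n_0$ elements, and there are $N=m_h|\mathcal R|+1$ arms. The instance is therefore constructible in polynomial time, and its size satisfies $n\ge n_0$. Its budgets are nonincreasing, and

$$H=2k+h+q_1^2m^2+3\le\log^*n+c$$

for a constant $c$ depending only on $\varepsilon$.

Let $X_j$ be the number of living minor arms that share the major arm's name once all names lie in $V_j$. Put $\chi_j=(X_j\wedge m_j)/m_j$.

**Completeness.** If $X$ is a sum of independent indicators with mean $\mu\le m_j$, then

$$\mathbb E[X\wedge m_j]\ge\mu-\mathbb E|X-\mu|\ge\mu-\sqrt{m_j}. \tag{10}$$

Suppose an assignment $\alpha$ satisfies every edge. Let all minor arms of $a$ record $\alpha(a)$, and let the major arm record $\alpha(b)$. Given $b$, the count $X_h$ is a sum of independent indicators with mean $m_h$. By (10), $\mathbb E\chi_h\ge1-m_h^{-1/2}$.

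In descent period $j$, activate $\chi_jm_j$ minor arms that share the major arm's name. Given the history and the major arm's next name, $X_{j-1}$ is binomial with mean $\chi_jm_{j-1}$. Repeated use of (10) gives

$$\mathbb E\chi_0\ge1-\sum_{j=0}^hm_j^{-1/2}\ge1-2/\sqrt m.$$

In the selection period, activate $\chi_0m$ matching minor arms. Their slots are not needed by the major arm. The expected number of pairs among them with the same slot is at most $1/2$. Serving the major arm and one minor arm in each occupied slot yields

$$\mathrm{OPT}\ge m+m\,\mathbb E\chi_0-\tfrac12\ge m\,(2-3/\sqrt m)\ge m\,(2-\varepsilon/4).$$

**Soundness.** Suppose $\mathrm{val}\le\varepsilon/4$ and fix any feasible policy. Condition on the words recorded in the assignment phase. They are independent of the draws in the query phase.

Let $X(b,\omega)$ count the minor arms named $(b,\omega)$. It is a sum of independent indicators. Its mean $\mu(b,\omega)$ satisfies $\sum_\omega\mu(b,\omega)=m_h$. Hence

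$$\mathbb E\max_\omega X(b,\omega)\le\max_\omega\mu(b,\omega)+\Big(\sum_\omega\operatorname{Var}X(b,\omega)\Big)^{1/2}\le\max_\omega\mu(b,\omega)+\sqrt{m_h}.$$

Assign to each left vertex the word of a uniformly chosen one of its minor arms. Assign to each right vertex $b$ a maximizer of $\mu(b,\cdot)$. The expected fraction of satisfied edges is the average over $b$ of $\max_\omega\mu(b,\omega)/m_h$. This average is therefore at most val. The major arm draws $b$ uniformly and independently, so

$$\mathbb E\chi_h\le\varepsilon/4+m^{-1/2}.$$

Now consider descent period $j$. An active minor arm named $v'$ and the major arm named $v$ receive the same next name with probability $|S(v)\cap S(v')|/q_j^2$. At most $m_j$ minor arms are active, and at most $\chi_jm_j$ of them are named $v$. By (6),

$$\mathbb E[X_{j-1}\mid\text{history}]\le\frac{\chi_jm_j}{q_j}+\frac{m_jw_j}{q_j^2}=m_{j-1}\Big(\chi_j+\frac1{w_j}\Big).$$

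Since $\sum_j1/w_j\le2/w_1\le\varepsilon/4$, we obtain

$$\mathbb E\chi_0\le\varepsilon/4+\varepsilon/12+\varepsilon/4\le\varepsilon.$$

At most $m$ minor arms survive selection. If the major arm is not paid, the total reward is at most $m$. If it is paid, only minor arms sharing its name can be paid, and at most $\chi_0m$ of these survive. In both cases the total reward is at most $m(1+\chi_0)$. Thus $\mathrm{OPT}\le m(1+\varepsilon)$.

**Conclusion.** We have $(1/2+\varepsilon)(2-\varepsilon/4)\ge1+7\varepsilon/4$. An approximation within $1/2+\varepsilon$ therefore distinguishes the two cases, which proves NP-hardness.

The total reward never exceeds $2m$. A constant number of simulated runs of a policy with ratio $1/2+\varepsilon$ would thus distinguish the cases with bounded error, giving $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, $\operatorname{tow}((H-c-1)^+)\le n$ on these instances, which proves Corollary 2. ∎
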